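# A Direct Proof that Bisimulations Preserve Strategic Abilities under Imperfect Information and Imperfect Recall

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belardinelli, Condurache, Dima, Jamroga and Knapik proved that their bisimulation for a coalition $A$ preserves the ATL$^*$ formulas whose only coalition is $A$. The result concerns memoryless uniform strategies, and holds in both the objective and the subjective semantics. Their proof obtains the simulating strategy as a limit of partial strategies on growing sets of reachable states. We give a short, self-contained proof of the same theorem, in which this strategy is defined by one equation, without recursion or any reference to reachability.

## 1. Introduction

Alternating-time temporal logic [1] describes what a coalition of agents can enforce. When agents observe only part of the state, each of them must act in the same way in states that she cannot tell apart. This *uniformity* requirement makes model checking expensive, so it is useful to know when a model can be replaced by a smaller one.

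However, uniformity also complicates the justification of such a replacement. To carry a strategy from one model to another, we must match its moves and keep the matching moves consistent across indistinguishable states. Belardinelli, Condurache, Dima, Jamroga and Knapik [4] introduced a bisimulation for this purpose. Their main result [4, Theorem 8] says that states which are bisimilar for a coalition $A$ agree on all ATL$^*$ formulas that mention no other coalition, provided strategies are memoryless and uniform. Most of their proof is spent on building the simulating strategy in stages and on verifying the invariants of that construction.

In this paper we prove the theorem without the stages. The bisimulation already determines what to play at every state in its range, regardless of whether and how that state is reached. We can therefore write the whole strategy down at once, and check uniformity on a single pair of indistinguishable states.

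### 1.1. Structure of the Paper and Technical Contributions

Section 2 fixes the models and the logic. Section 3 recalls the bisimulation, proves the preservation theorem, and compares the argument with the original one. Section 4 concludes.

The definitions and the theorem are those of [4]. Our contribution is the simpler proof in Section 3.2, which relies on no external result. Like the original, it covers infinite state spaces, nondeterministic transitions and arbitrary nesting of operators.

### 1.2. Related Work

**Bisimulations for ATL.** Alternating bisimulations for perfect information are due to Alur, Henzinger, Kupferman and Vardi [2]. The notion studied here comes from [4], which repairs the definition in [3] by adding an injectivity condition. Schnoor [8] and Gardy and Deng [7] study other simulation relations under imperfect information. Belardinelli, Dima, Malvone and Ţiplea [5] treat a history-based bisimulation for perfect recall, and their Lemma 1 again constructs the simulating strategy in stages.

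**Proofs of preservation.** The closest argument to ours is that of [4, Proposition 7]. The expression that we use for the simulating strategy occurs in its recursive step, as do the ways in which we use conditions 1(b) and 2 below. What we add is that these ingredients suffice on their own, so that the recursion, its invariants and the limit can all be removed. Matching runs step by step and then arguing by induction on formulas is the classical method for CTL$^*$ [6] and ATL$^*$ [2].

## 2. The Formal Setting

We work in the setting of [4]. Three points on how its definitions are to be read are collected in Section 3.3.

### 2.1. Concurrent Game Structures

**Definition 1.** An *imperfect information concurrent game structure* (iCGS) is a tuple $\mathcal G=\langle Ag,AP,S,s_0,Act,\{\sim_i\}_{i\in Ag},d,\to,\pi\rangle$ consisting of:

- finite nonempty sets $Ag$ of agents and $Act$ of actions, and a set $AP$ of atoms;
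- a set $S$ of states, an initial state $s_0\in S$, and a labelling $\pi:S\to 2^{AP}$;
- an equivalence relation $\sim_i$ on $S$ for each agent $i$;
- nonempty sets $d(i,s)\subseteq Act$ of *enabled* actions, with $d(i,s)=d(i,t)$ whenever $s\sim_i t$;
- a relation ${\to}\subseteq S\times Act^{Ag}\times S$, under which $s$ has an $\vec a$-successor exactly when $a_i\in d(i,s)$ for all $i\in Ag$.

From now on we fix a coalition $A\subseteq Ag$ and mostly omit it from the notation.

**Epistemic neighbourhoods.** The *common knowledge neighbourhood* $C(q)$ is the class of $q$ in the least equivalence relation on $S$ that contains $\sim_i$ for all $i\in A$.

**Definition 2 (Strategies).** A *partial strategy* on $Q\subseteq S$ is a tuple $\sigma=(\sigma_i)_{i\in A}$ of functions $\sigma_i:Q\to Act$ such that, for all $i\in A$ and $s,t\in Q$:

- $\sigma_i(s)\in d(i,s)$;
- if $s\sim_i t$, then $\sigma_i(s)=\sigma_i(t)$ (*uniformity*).

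We write $PStr(Q)$ for the set of these tuples, and $\sigma(s)$ for $(\sigma_i(s))_{i\in A}$. A *strategy* is an element of $PStr(S)$.

The restriction $\sigma|_Q$ of a strategy belongs to $PStr(Q)$. Every iCGS has a strategy: order $Act$, and let each agent always play her least enabled action.

**Outcomes.** For $s$ in the domain of $\sigma$, let

$$succ(s,\sigma)=\{t \mid s\xrightarrow{\vec a}t \text{ for some } \vec a \text{ with } a_i=\sigma_i(s) \text{ for all } i\in A\}.$$

This set depends on $\sigma$ only through $\sigma(s)$. For $\lambda=\lambda[0]\lambda[1]\ldots\in S^\omega$, we write $\lambda_{\ge j}$ for the suffix that starts at position $j$. We call $\lambda$ a *$\sigma$-run* if $\lambda[j+1]\in succ(\lambda[j],\sigma)$ for all $j\geq 0$. The *objective* and *subjective outcomes* of a strategy $\sigma$ at $q$ are:

1. $out_{obj}(q,\sigma)$, the set of $\sigma$-runs $\lambda$ with $\lambda[0]=q$;
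2. $out_{subj}(q,\sigma)$, the set of $\sigma$-runs $\lambda$ with $q\sim_i\lambda[0]$ for some $i\in A$.

### 2.2. Alternating-Time Temporal Logic

**Definition 3.** The *(path) $A$-formulas* of ATL$^*$ are generated by

$$\psi ::= p\mid\neg\psi\mid\psi\to\psi\mid X\psi\mid\psi\,U\,\psi\mid\langle\!\langle A\rangle\!\rangle\psi \qquad (p\in AP).$$

The *state $A$-formulas* are the Boolean combinations of atoms and formulas $\langle\!\langle A\rangle\!\rangle\psi$.

These are the same formulas as in the usual two-sorted grammar. We evaluate them on all infinite sequences of states, which include the runs.

**Definition 4.** Let $x\in\{obj,subj\}$ and $\lambda\in S^\omega$. The Boolean connectives have their classical meaning, and:

- $(\mathcal G,\lambda)\models_x p$ iff $p\in\pi(\lambda[0])$;
- $(\mathcal G,\lambda)\models_x X\psi$ iff $(\mathcal G,\lambda_{\ge1})\models_x\psi$;
- $(\mathcal G,\lambda)\models_x\psi_1U\psi_2$ iff there is $j\ge 0$ with $(\mathcal G,\lambda_{\ge j})\models_x\psi_2$ and $(\mathcal G,\lambda_{\ge k})\models_x\psi_1$ for all $0\le k<j$;
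- $(\mathcal G,\lambda)\models_x\langle\!\langle A\rangle\!\rangle\psi$ iff there is a strategy $\sigma$ with $(\mathcal G,\mu)\models_x\psi$ for all $\mu\in out_x(\lambda[0],\sigma)$.

The truth of a state formula $\varphi$ depends only on $\lambda[0]$. We write $(\mathcal G,q)\models_x\varphi$ if $\varphi$ holds on the sequences that start at $q$.

## 3. Simulations and Bisimulations

Let $\mathcal G$ and $\mathcal G'$ be iCGS with the same agents and atoms. Primed symbols refer to $\mathcal G'$.

### 3.1. Bisimulation for a Coalition

**Definition 5** ([4, Definition 5]). A relation $R\subseteq S\times S'$ is a *simulation for $A$* if the following two conditions hold.

1. There is a family of maps $ST_{Q,Q'}:PStr(Q)\to PStr'(Q')$, indexed by the pairs of sets $(Q,Q')=(C(q),C'(q'))$ with $qRq'$, such that whenever $qRq'$:

   (a) $\pi(q)=\pi'(q')$;

   (b) if $i\in A$ and $q'\sim'_i r'$, there is $r$ with $q\sim_i r$ and $rRr'$;

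   (c) if $\sigma\in PStr(C(q))$ and $s'\in succ\big(q',ST_{C(q),C'(q')}(\sigma)\big)$, there is $s\in succ(q,\sigma)$ with $sRs'$.

2. Whenever $q_1Rq'$ and $q_2Rq'$, we have $C(q_1)=C(q_2)$.

We call $R$ a *bisimulation for $A$* if $R$ and $R^{-1}$ are both simulations for $A$.

In [4], clause 1(c) is stated for every related pair in $C(q)\times C'(q')$. This is equivalent, since each such pair has the same neighbourhoods as $(q,q')$.

If $rRr'$, we call $r$ a *partner* of $r'$. For sequences, $\lambda R\lambda'$ means that $\lambda[j]\,R\,\lambda'[j]$ for all $j$.

### 3.2. Preservation Theorem

We first transfer strategies along a simulation.

**Proposition 6.** *Let $R$ be a simulation for $A$, and let $\sigma$ be a strategy in $\mathcal G$. There is a strategy $\sigma'$ in $\mathcal G'$ such that, for all $qRq'$ and $x\in\{obj,subj\}$:*

$(*)$ *for each $\lambda'\in out_x(q',\sigma')$ there is $\lambda\in out_x(q,\sigma)$ with $\lambda R\lambda'$.*

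*Proof.* Fix any strategy $\tau'$ in $\mathcal G'$. For $r'\in S'$, put

$$
\sigma'(r')=
\begin{cases}
ST_{C(r),C'(r')}\big(\sigma|_{C(r)}\big)(r') & \text{if } r \text{ is a partner of } r',\\[2pt]
\tau'(r') & \text{if } r' \text{ has no partner.}
\end{cases}
\tag{$\dagger$}
$$

By condition 2, all partners of $r'$ give the same value. In both cases the prescribed actions are enabled.

To check uniformity, let $r'\sim'_i t'$ with $i\in A$. If neither state has a partner, then $\sigma'$ agrees with $\tau'$ at both. Otherwise we may assume, by symmetry, that $r'$ has a partner $r$. By 1(b), $t'$ has a partner $t\sim_i r$, and then $C(t)=C(r)$ and $C'(t')=C'(r')$. In either case, $(\dagger)$ reads $\sigma'(r')$ and $\sigma'(t')$ from the same partial strategy, so $\sigma'_i(r')=\sigma'_i(t')$.

For $(*)$, let $\lambda'\in out_x(q',\sigma')$. If $x=obj$, set $\lambda[0]=q$. If $x=subj$, then $q'\sim'_i\lambda'[0]$ for some $i\in A$, and 1(b) gives a partner $\lambda[0]\sim_i q$ of $\lambda'[0]$. Once we have $\lambda[j]\,R\,\lambda'[j]$, we may evaluate $(\dagger)$ at $r'=\lambda'[j]$ using $r=\lambda[j]$. Since $\lambda'[j+1]\in succ(\lambda'[j],\sigma')$, clause 1(c) applied to $\sigma|_{C(r)}$ gives a partner $\lambda[j+1]\in succ(\lambda[j],\sigma)$ of $\lambda'[j+1]$. The resulting sequence $\lambda$ is as required. $\square$

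**Theorem 7** ([4, Theorem 8]). *Let $R$ be a bisimulation for $A$ between $\mathcal G$ and $\mathcal G'$, and let $x\in\{obj,subj\}$. If $qRq'$ and $\lambda R\lambda'$, then for all state $A$-formulas $\varphi$ and path $A$-formulas $\psi$,*

$$
\begin{aligned}
(\mathcal G,q)\models_x\varphi &\iff (\mathcal G',q')\models_x\varphi,\\
(\mathcal G,\lambda)\models_x\psi &\iff (\mathcal G',\lambda')\models_x\psi .
\end{aligned}
$$

*Proof.* The first equivalence is the second one for the constant sequences $qq\ldots$ and $q'q'\ldots$. We prove the second by induction on $\psi$, for all related sequences at once.

For atoms it follows from 1(a). For $\neg$, $\to$, $X$ and $U$, the truth value on a sequence is determined, by the same rule in both structures, from the truth values of the immediate subformulas on its suffixes. These values agree by the induction hypothesis, because $\lambda_{\ge j}\,R\,\lambda'_{\ge j}$ for all $j\ge 0$.

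Finally, suppose that $\sigma$ witnesses $(\mathcal G,\lambda)\models_x\langle\!\langle A\rangle\!\rangle\chi$, and take $\sigma'$ from Proposition 6. For each $\mu'\in out_x(\lambda'[0],\sigma')$ there is $\mu\in out_x(\lambda[0],\sigma)$ with $\mu R\mu'$. As $\mu$ satisfies $\chi$, so does $\mu'$, by the induction hypothesis. Hence $\sigma'$ witnesses $(\mathcal G',\lambda')\models_x\langle\!\langle A\rangle\!\rangle\chi$. The converse follows in the same way from Proposition 6 applied to $R^{-1}$. $\square$

### 3.3. Discussion

**Comparison with the original proof.** The proof of [4, Proposition 7] fixes a related pair $(q,q')$. Before it can match any runs, it:

1. defines an increasing sequence of sets of states of $\mathcal G$, closing alternately under successors and under neighbourhoods;
2. defines by recursion a sequence of domains in $\mathcal G'$ and a sequence of partial strategies on them;
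3. proves by induction that these domains are unions of neighbourhoods;
4. proves that newly reached states have partners in the corresponding set of step 1;
5. proves by induction that every stage is uniform;
6. passes to the limit and extends it to a total strategy.

All six steps are replaced here by $(\dagger)$ and one check of uniformity. The stages are dispensable because condition 2 makes the action at $r'$ independent of the way $r'$ is reached. Step 4 is dispensable because partners are needed only along the run being matched, and the matching itself supplies them. Proposition 6 is also slightly stronger than its counterpart in [4], since one strategy $\sigma'$ serves all related pairs.

**Conventions.** We have made three points explicit. None of them weakens the theorem.

- *Partial strategies prescribe enabled actions.* This is tacit in [4] and stated in [5]. Without it the theorem is false. To see this, take one perfectly informed agent with actions $a,b$, where $b$ is never enabled. Let $q$ loop, let $q'$ lead to a looping state $t'$, and let $p$ hold only at $t'$. Maps $ST$ that always return $b$ make 1(c) vacuous in both directions for $R=\{(q,q')\}$. Yet $\langle\!\langle A\rangle\!\rangle Xp$, with $A=Ag$, separates $q$ from $q'$.

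- *For $A=\emptyset$ we have $C(q)=\{q\}$.* In [4], neighbourhoods are defined by a transitive closure, which agrees with our definition for all nonempty $A$. For $A=\emptyset$, a literal reading makes them empty and makes the version of 1(c) in [4] vacuous. The same example then refutes the objective statement. The subjective statement for $A=\emptyset$ needs only 1(a) under either reading, as there are no subjective outcomes.

- *Runs are infinite sequences of states.* The runs of [4] also record actions, which do not affect truth. Its notation admits finite runs as well, although its clause for $X$ presupposes a next position. If finite runs are allowed, with related runs of equal length and a fixed rule for $X$ at the last position, our proof is unchanged, because the construction in $(*)$ preserves length.

## 4. Conclusions

We have proved the preservation theorem of [4], for memoryless uniform strategies and both semantics, from an explicit definition of the simulating strategy. Each condition on simulations has a visible role. Condition 2 makes the strategy well defined, 1(b) makes it uniform and matches the subjective starting states, 1(c) matches transitions, and 1(a) matches atoms.

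**Future Work.** The perfect recall bisimulation of [5] has no counterpart of condition 2, so our argument does not apply to it as it stands. It would be interesting to find an equally direct proof in that setting.
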